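# Mixture Models and the Contrast of Distributions which Need the Maximal Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every distribution on $\{0,1\}^n$ is a mixture of $2^{n-1}$ factorizing distributions, and a distribution whose support is the set of even strings needs all of them. Here we ask how uneven a distribution has to be in order to need this number. We measure unevenness by the *contrast*, the ratio of the largest to the smallest probability. We show that for large $n$ the least contrast at which $2^{n-1}$ components are needed is $n^{3/4}$, up to a power of $\log n$. The criterion of strong modes gave the upper bound $n$. We also show that for fixed $R>1$ and $n\to\infty$, a number of $(1-1/R+o(1))2^{n-1}$ components is necessary and sufficient to represent all distributions of contrast at most $R$.

## 1 Introduction

Marginalizing the hidden units of a Restricted Boltzmann Machine (RBM), a Deep Belief Network (DBN) or a Deep Boltzmann Machine (DBM) yields a mixture of factorizing distributions. Montúfar [1, 2] showed that $2^{n-1}$ such components are necessary and sufficient to represent all distributions on $n$ bits. In [1] he proposed the extremal examples, which vanish on half of the states, as tests of universal approximation.

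This note determines how far these results can be improved for distributions which stay away from the boundary of the probability simplex. Let $\kappa_n$ be the infimum of $\max p/\min p$ over the strictly positive distributions $p$ which need $2^{n-1}$ components. We prove that, for an absolute constant $C$ and all large $n$,
$$\frac{n^{3/4}}{\lceil\log_2 n\rceil^{C}}\;\le\;\kappa_n\;\le\;2\,n^{3/4}\lceil\log_2 n\rceil^3 .$$
In Section 2 we find distributions of low contrast which need all components. In Section 3 we construct a shorter mixture for every distribution of slightly lower contrast. In Section 4 we compute the fraction of components which can be saved when the contrast is bounded.

### 1.1 Mixture Models

Let $\mathcal X=\{0,1\}^n$ and let $Z$ be the set of strings with an even number of ones. We write $x^i$ for $x$ with entry $i$ flipped, and $\operatorname{dist}$ for the Hamming distance. A *product* is a nonnegative multiple of a factorizing distribution. Every product has the form
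$$q(x)=h\prod_{i:\,x_i\ne c_i}t_i,\qquad h\ge0,\quad t_i\in[0,1].\tag{1}$$
We fix one such form for each product, and call $c=c_q$ its *mode* and $h$ its *height*.

The *rank* of $p:\mathcal X\to[0,\infty)$ is the least number of products with sum $p$. For a distribution this is the required number of mixture components. Rank and contrast are invariant under scaling, so we do not normalize. Mixture models are closed [5], hence exact representation and arbitrarily good approximation require the same number.

Throughout, $\ell=\lceil\log_2n\rceil$ and $n$ is sufficiently large. We use Bernstein's inequality in the following form. If $Y$ is a sum of independent centered variables, bounded by $\beta$ in absolute value and of total variance at most $v$, then
$$\Pr(|Y|\ge t)\le 2\exp\left(-\tfrac14\min\{t^2/v,\ t/\beta\}\right).\tag{2}$$
Recall that (2) is derived from a bound on $\mathbb E e^{\theta Y}$.

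### 1.2 Known conditions for maximal rank

Every nonnegative function supported on an edge of the cube is a product. This gives the first half of the following result.

**Theorems 4 and 5 in [1]** (*Maximal rank*). *Every distribution on $\mathcal X$ has rank at most $2^{n-1}$. Equality holds if its support is $Z$.*

Montúfar and Morton [3] showed that each *strong mode*, meaning a point with $p(x)>\sum_ip(x^i)$, is the mode of a component. Thus $\kappa_n\le n$, which is the best earlier bound that we know for large $n$. The polytopes defined by strong modes are studied in [4], and the ranks occurring on open sets in [6, 7]. Three bits are completely understood [3, 5]. There four ordinary modes already force rank four, so $\kappa_3=1$. We know of no earlier proof that $\kappa_n$ is unbounded.

### 1.3 Idea for understanding the exponent

Let $p=1$ on $Z$ and $p=\rho$ elsewhere, with $1\le1/\rho\le n/(2\ell)$. Choose $D=\lceil1/\rho\rceil$ disjoint blocks of length $\ell$ among the first $n-1$ coordinates. Let $\Omega\subseteq\{0,1\}^{n-1}$ consist of the strings which are even in every block and zero outside the blocks. Blockwise parities are also used in [8], to approximate parity by Boolean formulas.

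Consider the faces which meet $\Omega$ and have one block as their set of free coordinates. On each place the product with value $1/D$ for $x_n=0$ and $\rho/D$ for $x_n=1$. The sum is at most $p$, and it equals $p$ on $\Omega\times\{0,1\}$. We have replaced $|\Omega|$ edge components by $D|\Omega|/2^{\ell-1}<|\Omega|$ products. So this obvious candidate loses its maximal rank already at contrast $n/(2\ell)$.

The construction needs the values on $\Omega$ to agree, and irregular values on $Z$ obstruct it. Heuristically, at contrast $D$ a useful component has height $1/D$ and involves $d=n/D$ coordinates. Sums of such components can follow fluctuations of size about $\sqrt{d/D}$. On the other hand, the minimum of $p$ over a face can fall by about $1/d$ with each of $d$ additional dimensions. The two quantities balance at $D=n^{3/4}$. The next two sections prove that this is the correct exponent.

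## 2 Lower bound on the number of mixture components

**Theorem 1.** (Maximal rank at low contrast) *For large $n$ there is a function $Z\to[1,2]$ such that every extension to $\mathcal X$ with values in $[0,\,n^{-3/4}\ell^{-3}]$ outside $Z$ has rank $2^{n-1}$.*

In this section
$$M=\ell^3,\qquad \varepsilon=n^{-1/4},\qquad \rho=\varepsilon^3/M,\qquad d=n\rho=1/(M\varepsilon).$$
We draw the values on $Z$ at random. A mixture with too few components would give a short description of an approximate lower envelope of these values, and we show that no such description exists. The description is obtained by sampling the components, as in Maurey's empirical method [9].

### 2.1 Random values and short descriptions

A *grid number* is $0$ or an integer power of $1+n^{-3}$ lying in $[8^{-n},1]$. There are $O(n^4)$ of them.

Let $k<2n$ be a power of two. A *piece of order $k$* is specified by a mode $c$, a grid number $h$, and an ordered list of $\min\{k,n\}$ coordinates with grid numbers $t_i$. It takes the value (1) if $x$ differs from $c$ only in listed coordinates and the last of these differences has its list position in $(k/2,k]$. Elsewhere it is zero. Put $\pi_k=1/(M(k+d))$.

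A *sketch* is a nonempty list of *centers* in $\mathcal X$, each followed by a list of pieces. A piece of order $k$ must have its mode within distance $32d+k$ of its center. We encode sketches injectively as binary strings, using between $n$ and $O(n)$ bits per center and $O((k+d)\ell)$ bits per piece. Here a mode is given by the coordinates in which it differs from its center. Let $\Lambda$ be the length of the string.

A sketch determines the set $\mathcal R$ of points of $Z$ within distance $32d$ of a center. It also determines a function $G$: the value $G(z)$ is the sum of the terms $f(z)/\pi_k$ over its pieces $f$, with $k$ the order of $f$, where terms larger than $\varepsilon$ are omitted. The *score* of the sketch with respect to $p$ is
$$\sum_{z\in\mathcal R}\varphi\Big(\frac{G(z)-p(z)}{\varepsilon}\Big),\qquad \varphi(s)=\begin{cases}e^s,&s\le1,\\-1,&s>1.\end{cases}$$

**Lemma 2.** *There is a function $p:Z\to[1,2]$ for which every sketch has score at most its length.*

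*Proof.* Let $p(z)=2-\min\{1,30\varepsilon E_z\}$, with independent exponential variables $E_z$ of mean one. For such a variable $E$ and any real $s$ we have $\mathbb Ee^{\varphi(s+30E)}\le1$. This is clear for $s>1$. For $s\le1$, the inequality $e^y\le1+6y$ on $[0,e]$ gives
$$\mathbb Ee^{\varphi(s+30E)}-1\le e^{-(1-s)/30}\Big(\frac{6e}{29}-1+\frac1e\Big)<0 .$$
The truncation in the definition of $p$ adds at most $16e^{-1/(30\varepsilon)}$ to this expectation.

For a fixed sketch, $|\mathcal R|\le\Lambda(n+1)^{32d}=\Lambda e^{o(1/\varepsilon)}$. By independence, $\mathbb Ee^{\text{score}}\le e^{\Lambda/10}$. The score therefore exceeds $\Lambda$ with probability at most $e^{-0.9\Lambda}$. The lemma follows from $\sum_{\Lambda\ge n}2^\Lambda e^{-0.9\Lambda}<1$. □

### 2.2 Descriptions obtained from a mixture

Write $\partial q(x)=\sum_iq(x^i)$.

**Lemma 3.** *Let $q$ be a product (1) with $q\le\rho$ outside $Z$, and order the coordinates so that $t_1\ge\dots\ge t_n$. Let $x\in Z\setminus\{c\}$, and let $j$ be the last position with $x_j\ne c_j$. Then*
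$$q(x)\le\rho,\qquad \operatorname{dist}(x,c)\,q(x)\le\partial q(x),\qquad j\,q(x)^2\le\rho\,\partial q(x).$$

*Proof.* We have $q(x)=t_jq(x^j)\le\rho t_j$. Moreover, $q(x^i)\ge q(x)$ if $x_i\neq c_i$, and $q(x^i)\ge t_iq(x)$ for every $i$. The latter gives $\partial q(x)\ge jt_jq(x)$. □

*Proof of Theorem 1.* Let $p$ extend the function of Lemma 2, with $0\le p\le\rho$ outside $Z$. Suppose that $p$ is a sum of fewer than $2^{n-1}$ products. Then
$$\sum_q\partial q(x)\le n\rho=d\qquad(x\in Z).\tag{3}$$

*Step 1. Removing the tall components.* Call a component *tall* if its height exceeds $\varepsilon/M$. Its mode then lies in $Z$, and all its $t_i$ are at most $\rho M/\varepsilon=\varepsilon^2$. Let $U$ consist of the points of $Z$ which are not modes of tall components, and put $u=|U|$. Fewer than $u$ components are not tall. By (3), the tall components contribute at most $\varepsilon^2d=\varepsilon/M$ at each point of $U$.

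Round the parameters $h,t_i$ of the other components down to grid numbers, and call the resulting family $\mathcal S$. At each point this loses at most $2(n+1)n^{-3}+2^n8^{-n}\le\varepsilon/M$. Define
$$g(x)=\sum_{q\in\mathcal S:\ c_q\ne x}q(x).$$
The omitted values at the modes add up to at most $u\varepsilon/M$. Hence
$$g\le p,\qquad \sum_{x\in U}(p(x)-g(x))\le3u\varepsilon/M.\tag{4}$$

*Step 2. Choosing few centers.* For $q\in\mathcal S$ let $U_q=\{x\in U:1\le\operatorname{dist}(x,c_q)\le8d\}$. Call $q$ *rich* if $\sum_{x\in U_q}q(x)\ge1/8$. Call $x\in U$ *good* if $p(x)-g(x)\le\varepsilon/2$ and the non-rich $q$ with $x\in U_q$ contribute at most $1/3$ at $x$. At most $6u/M+3u/8\le u/2$ points of $U$ are not good.

Let $x$ be good. By Lemma 3 and (3), components with modes at distance more than $8d$ contribute at most $1/8$ at $x$. So the rich $q$ with $x\in U_q$ contribute at least $1-\varepsilon/2-1/8-1/3\ge1/2$. It follows that
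$$\sum_{y\ne x}\ \sum_{q:\ x,y\in U_q}q(x)q(y)\ge\tfrac12\big(\tfrac18-\rho\big)\ge\tfrac1{20}.$$
If $x_i\ne y_i$, then $q(x)q(y)=q(x^i)q(y^i)$, so each inner sum is at most $\rho^2$. Thus at least $1/(20\rho^2)$ points of $U$ lie within distance $16d$ of $x$.

Take as centers a maximal set of good points with pairwise distances greater than $32d$. There are at most $20\rho^2u$ centers, and $\mathcal R$ contains all good points.

*Step 3. Sampling.* Order the coordinates of each $q\in\mathcal S$ by decreasing $t_i$. Away from its mode, $q$ is then a sum of $\ell+1$ pieces, one of each order. Discard the pieces which vanish on $\mathcal R$. Each remaining piece can be assigned to a center. Keep it with probability $\pi_k$, independently of the others. This produces a random sketch with
$$\mathbb E\Lambda=O(n\rho^2u)+O(u\ell^2/M)=o(u).$$
For $z\in\mathcal R$, Lemma 3 and (3) give
$$\sum_f\frac{f(z)^2}{\pi_k}\le M\big(2\rho d+d\rho\,g(z)\big)\le\frac{4\varepsilon^2}{M}.$$
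The terms omitted from $G(z)$ therefore have expected sum at most $4\varepsilon/M$, and $g(z)-4\varepsilon/M\le\mathbb EG(z)\le g(z)$.

Write $(G(z)-p(z))/\varepsilon=s+Y$ with $\mathbb EY=0$. Then $s\le0$, and $s\ge-1$ if $z$ is good. The variable $Y$ is a sum of independent centered terms bounded by $1$, of total variance at most $4/M$. Consequently $\Pr(|Y|\le1)\ge0.9$ and $\mathbb Ee^{10Y}\le\exp(4e^{10}/M)\le2$. This gives
$$\mathbb E\varphi(s+Y)\ge0.9\,e^{s-1}-2e^{10(s-1)}\ge e^s/4 .$$
The expected score is at least $u/(8e)>\mathbb E\Lambda$. Some sketch thus has score greater than its length, contrary to Lemma 2. □

## 3 Constructions of shorter mixtures

We now show that the exponent in Theorem 1 cannot be lowered.

**Theorem 4.** (Contrast which guarantees a shorter mixture) *There is an absolute constant $C$ such that, for large $n$, every distribution on $\mathcal X$ of contrast at most $n^{3/4}/\ell^C$ has rank less than $2^{n-1}$.*

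We choose new parameters. For a large constant integer $K$ let
$$M=\ell^K,\quad d=\Big\lfloor\Big(\frac n{10M}\Big)^{1/4}\Big\rfloor,\quad b=M^2d,\quad D=\lfloor d^3/M\rfloor,\quad \rho=36/D .$$
It suffices to treat functions $p$ with values in $[\rho,1]$, and then $C=2K$ works. The notation $X\lesssim Y$ means $X\le\ell^{O(1)}Y$, with an exponent which does not depend on $K$. We take $K$ large compared with all these exponents.

Let $V$ be the set of strings consisting of four copies of $(a,e_k)$, where $a\in\{0,1\}^d$ and $e_k$ is a unit vector of length $b$. Put $\Omega=V^D\subseteq\{0,1\}^{n_0}$, where $n_0=4D(d+b)\le0.8n$. The points of $\Omega$ are even and have pairwise distances at least four.

**Proposition 5.** (Many exact values from few products) *For every $p:\{0,1\}^{n_0}\to[\rho,1]$ there are an integer $s\ge2^{1-2d}|\Omega|$ and a sum of at most $s/10$ products which is at most $p$ everywhere and equals $p$ at $s$ points of $\Omega$.*

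### 3.1 Weighted lines

For $0\le j\le d$, a *$j$-line in direction $i$* is a set of $2^j$ points of $\Omega$ obtained from one point by varying the first $j$ bits of $a$ in block $i$. The direction is part of the data of a line. Lines in different directions share at most one point.

Given weights $w_L$ on lines, the *load* of $x\in\Omega$ is $Q_w(x)=\sum_{L\ni x}w_L$. A line can be split into shorter lines of the same weight without changing any load. The purpose of the unit vectors is that a single product carries $b$ lines with unrelated weights.

**Lemma 6.** *Assign weights in $[0,H]$, $H>0$, to the $j$-lines in direction $i$. There is a sum of $|\Omega|/(b2^j)$ products which equals their load on $\Omega$. Outside $\Omega$ it is at most $H$, and it vanishes unless block $i$ is the only block not in $V$.*

*Proof.* Fix the other blocks in $V$, and fix the last $d-j$ bits of the first copy of $a$ in block $i$. This defines a face which contains $b$ lines $L_1,\dots,L_b$, one for each $e_k$. On this face take the product $H\prod_{k:\,y_k=1}(w_{L_k}/H)$, where $y\in\{0,1\}^b$ denotes the coordinates holding the first copy of the unit vector. These faces are disjoint. □

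### 3.2 A load which nearly reaches many values

For $h>0$ we lower $p$ by a margin, which will absorb random errors:
$$p_h=p-\tfrac12\min\{p,\sqrt{dhp}\}.$$

**Lemma 7.** *There are $j\le d-\ell$, numbers $0<h\le4/D$ and $0<m\le4D$, weights $w_L\in[0,h]$ on the $(j+\ell)$-lines with load $Q\le p_h$, a set $A\subseteq\Omega$, a function $\pi:A\to[0,\ell^{-3}]$, and a family of $j$-lines, called usable, with the following properties. Here $N=|\Omega|/2^j$, and $\pi(L)$ is the sum of $\pi$ over $L\cap A$.*

1. *Every $x\in A$ satisfies $mh\le p(x)\le2mh$ and $p_h(x)-Q(x)\lesssim p(x)/d$, and lies on at least $p(x)/(4h)$ usable lines.*
2. *Every usable line $L$ has weight at least $h/\ell^2$ and satisfies $\pi(L)\le2\ell^{-3}$.*
3. *$\pi(A)\gtrsim ND/m$.*

*Proof.* For a positive function $f$ on $\Omega$, let $F_j(h,f)$ be the maximal average of $w_L/h$ over the $j$-lines, subject to $0\le w_L\le h$ and $Q_w\le f$. This number lies in $[0,1]$, decreases with $j$ and increases with $f$. Also $F_j(h,2f)=F_j(h/2,f)$.

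Let $\mathcal H=\{2^{-k}\cdot4/D:0\le k<\ell\}$ and $\varepsilon=2\ell^2/d$. The sum $\sum_{h\in\mathcal H}F_j(h,p_h)$ decreases with $j$ and lies in $[0,\ell]$. Hence there is $j\le d-\ell$ with
$$F_j(h,p_h)-F_{j+\ell}(h,p_h)\le\varepsilon\qquad\text{for all }h\in\mathcal H.\tag{5}$$
Since $F_j(4/D,p)\le1/4$ and $F_j(2^{-\ell}\cdot4/D,p)=1$, some $h\in\mathcal H$ satisfies
$$F_j(h,2p)-F_j(h,p)\ge3/(4\ell).\tag{6}$$

Fix these $j$ and $h$. For $\nu:\Omega\to[0,\infty)$ let $\nu_L$ be its average on the $j$-line $L$, and put $\langle f\rangle=\operatorname{avg}_x\nu(x)f(x)/(hD)$. Then $\langle Q_w\rangle=\operatorname{avg}_L\nu_Lw_L/h$, and linear programming duality reads
$$F_j(h,f)=\min_{\nu\ge0}\Big(\langle f\rangle+\operatorname{avg}_L(1-\nu_L)_+\Big).$$
Choose $\nu$ optimal for $f=p_h$. We may assume $\nu\le2^j$, because truncation at $2^j$ does not change the second term. Using the same $\nu$ for $f=2p$ gives
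$$F_j(h,2p)\le F_j(h,p_h)+\langle2p-p_h\rangle\le F_j(h,p)+\tfrac32\langle p\rangle .$$
By (6), $\langle p\rangle\ge1/(2\ell)$.

Let $w$ be optimal for $F_{j+\ell}(h,p_h)$, with load $Q$, and regard it as a weighting of the $j$-lines. By (5) and $0\le w_L\le h$,
$$\langle p_h-Q\rangle+\operatorname{avg}_L\frac{w_L}h(\nu_L-1)_+\le\varepsilon.\tag{7}$$
Call $L$ usable if $w_L\ge h/\ell^2$ and $\nu_L\le2$, and let $Q^*$ be the load of the usable lines. If $\nu_L>2$, then $\nu_L\le2(\nu_L-1)$. Therefore (7) gives $\langle p_h-Q^*\rangle\le3\varepsilon+2/\ell^2\le3/\ell^2$.

Let $A'$ be the set where $p_h-Q^*\le p/4$ and $p_h-Q\le\ell^2\varepsilon p$. By Markov's inequality,
$$\langle p1_{A'}\rangle\ge\frac1{2\ell}-\frac{13}{\ell^2}\ge\frac1{4\ell}.$$
The range $[\rho,1]$ is covered by $\ell$ intervals of the form $[mh,2mh]$. For one of them, the corresponding part $A$ of $A'$ has $\langle p1_A\rangle\ge1/(4\ell^2)$.

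On $A$ we have $Q^*\ge p/4$. This gives property 1 and $m\le4D$. Put $\pi=\ell^{-3}2^{-j}\nu$ on $A$. Property 2 is immediate, and $\pi(A)\ge ND/(8\ell^5m)$. □

### 3.3 Making the values exact

*Proof of Proposition 5.* Take the objects of Lemma 7. Form a random set $T\subseteq A$ by including each $x$ independently with probability $\pi(x)$. Since $Q\le p$,
$$\text{a point $z$ has weight at least $h/\ell^2$ in at most $\ell^2p(z)/h$ directions.}\tag{8}$$
We call a point *tight* if its load equals $p$.

**Case 1: $m\le Md$.** We overload the points of $T$ and then retreat. Mark the usable lines which meet $T$. On every usable line set
$$w'_L=w_L+8h\big(1_{L\text{ marked}}-\Pr(L\text{ marked})\big),$$
and leave the other $j$-lines unchanged. By property 2, all weights lie in $[0,9h]$, and marked lines have weight at least $8h$.

Call $z$ *bad* if $p(z)>2Mdh$ and $Q_{w'}(z)\ge p(z)$. A point with $p(z)>2Mdh$ is not in $A$, so the changes on its lines are independent. By (8) we can apply (2) with
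$$\beta=8h,\qquad v=128hp(z)/\ell,\qquad t=\tfrac12\sqrt{dhp(z)}.$$
Here $t^2/v=d\ell/512$ and $t/\beta\ge d\sqrt M/16$. So $z$ is bad with probability at most $e^{-10d}$.

Choose weights $0\le w''\le w'$ of maximal sum subject to $Q_{w''}\le p$. Every *reduced* line, meaning one with $w''_L<w'_L$, contains a tight point. At most $p(x)/(8h)$ usable lines through a point $x\in T$ are not reduced. By property 1, at least half of its usable lines are reduced.

Let $P_1$ count the pairs $(x,L)$ with $L$ usable and $x\in T\cap L$. Let $P_2$ count those pairs in which $L$ contains a second point of $T$. At least $P_1/2-P_2$ usable lines are reduced. Moreover, $\mathbb EP_1\gtrsim ND$ and $\mathbb EP_2\le2\ell^{-3}\mathbb EP_1$.

A tight point which is not bad has $p\le2Mdh$, and by (8) it lies on at most $2\ell^2Md$ usable lines. The expected number of lines through bad points is at most $D|\Omega|e^{-10d}\le NDe^{-9d}$. Some outcome therefore has $s\gtrsim ND/(Md)$ tight points.

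By Lemma 6 the load is realized by $ND/b=ND/(M^2d)\le s/10$ products. Outside $\Omega$ their sum is at most $9h\le\rho$. Also $s\ge N\ge2^{-d}|\Omega|$.

**Case 2: $m>Md$.** We correct the loads on $T$ in $J=3\ell$ rounds, each of which halves the error and uses new directions. Correcting a residual with fresh randomness in every round is the idea of Gross's golfing scheme [10].

*Preparation.* Partition the directions at random into groups $G_1,\dots,G_J$. Independently draw $\lceil4D/m\rceil\le8D/m$ directions, forming a set $G_0$. A point $x\in A$ has at least $m/4$ usable directions. By (2), with probability $1-o(1)$ each of $G_1,\dots,G_J$ contains at least $m'=\lceil m/(8J)\rceil$ of them. With probability at least $1-1/e$, the set $G_0$ contains one of them.

Before drawing $T$, fix a choice for which both statements hold on a subset of $A$ carrying half of $\pi(A)$, and replace $A$ by this subset. For each $x\in A$ fix a set $I_r(x)$ of exactly $m'$ usable directions in $G_r$, for $1\le r\le J$. Fix also a usable line $L_x\ni x$ with direction in $G_0$.

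Let $\lambda$ be the largest power of two not exceeding $m/(Md)$, and call the $(j+\log_2\lambda)$-lines *long*. As $1\le\lambda\le2^\ell$, we may regard $w$ as a weighting of the long lines. For a long line $L$ with direction $i\in G_r$ put
$$A_L=\{x\in A\cap L:\ i\in I_r(x)\}.$$
This set is covered by at most $\lambda$ usable lines. Hence $\pi(A_L)\le\lambda$, and $w_L\ge h/\ell^2$ if $A_L\neq\emptyset$.

*The rounds.* Put $\Delta_r=2^{1-r}h\sqrt{dm}$, $\delta=\Delta_{J+1}\le h/n^2$ and $h'=h/(2\ell^2)$. We start from the error
$$f_1=(p-Q-\delta)1_T .$$
On $A$ we have $p-p_h\le\Delta_1/\sqrt2$ and
$$p_h-Q\lesssim hm/d=\Delta_1\sqrt{m/d^3}\le2\Delta_1/\sqrt M .$$
Thus $|f_1|\le\Delta_1$. This is the step which uses $D\le d^3/M$, and hence the exponent $3/4$.

In round $r$, for every long line $L$ with direction in $G_r$, let $u_L$ be the number
$$\frac1{m'}\sum_{x\in A_L}\big(f_r(x)-\mathbb Ef_r(x)\big)\tag{9}$$
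clipped to the interval $[-h',h']$. Let $\eta_r(z)=\sum_Lu_L-f_r(z)$, summed over those of these lines which contain $z$. Set $f_{r+1}(x)=-\eta_r(x)$ if $x\in T$ and $|\eta_r(x)|\le\Delta_{r+1}$, and $f_{r+1}(x)=0$ otherwise.

Every $f_r$ is supported on $T$ and bounded by $\Delta_r$. By induction, $f_r(x)$ depends only on the part of $T$ which agrees with $x$ outside the blocks $G_1\cup\dots\cup G_{r-1}$. Hence the values of $f_r$ at points which differ only in blocks of $G_r$ are independent.

*The error of one round.* We claim that for $p(z)\ge dh$ and $\tau=2^{1-r}\sqrt{dhp(z)}$,
$$\Pr\big(|\eta_r(z)|>\tau/16\big)\le e^{-10d}.\tag{10}$$
For the lines $L\ni z$ of round $r$, let $Y_L$ be the sum (9) without the term of $z$. Put $\beta=2\Delta_r/m'$. The terms of (9) are bounded by $\beta$, and $Y_L$ has variance at most $\lambda\beta^2\lesssim h^2/M$. Therefore $\beta\le h'/2$, and (2) gives $\Pr(|Y_L|>h'/2)\le n^{-2}$.

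Condition on $f_r(z)$. Then $u_L$ is the term of $z$, if there is one, plus a variable $\bar Y_L$ obtained by clipping $Y_L$ to a fixed interval containing $[-h'/2,h'/2]$. The terms of $z$ add up to $f_r(z)-\mathbb Ef_r(z)$, so
$$\eta_r(z)=\sum_L\bar Y_L-\mathbb Ef_r(z).$$
The last term vanishes outside $A$. On $A$ its absolute value is at most $\ell^{-3}\Delta_r\le\tau/32$.

Since $\bar Y_L$ lies between $0$ and $Y_L$, and $\mathbb EY_L=0$, we have for every real $\theta$
$$\mathbb Ee^{\theta\bar Y_L}\le\mathbb Ee^{\theta Y_L}+n^{-2}\le(1+n^{-2})\,\mathbb Ee^{\theta Y_L}.$$
The bound (2) for $\sum_LY_L$ thus holds for $\sum_L\bar Y_L$ with an extra factor $2$. By (8) its parameters satisfy
$$v\le\frac{\ell^2p(z)}h\,\lambda\beta^2\lesssim\frac{\tau^2}{Md},\qquad \frac\tau\beta\gtrsim\sqrt{\frac{mp(z)}h}\ge d\sqrt M .$$
Taking $t=\tau/32$ proves (10).

*The resulting load.* Call $z$ *bad* if $p(z)\ge dh$ and the event in (10) occurs in some round. Put $w'=w+u$, so that $w/2\le w'\le3w/2$. There are three kinds of points which are not bad.

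- If $p(z)<dh$, then $z\notin T$ and $Q(z)\le p(z)/2$. So $Q_{w'}(z)\le3p(z)/4\le p(z)-h$.
- If $p(z)\ge dh$ and $z\notin T$, the load changes by $\sum_r\eta_r(z)\le\frac18\sqrt{dhp(z)}$. Again $Q_{w'}(z)\le p(z)-h$.
- If $z\in T$, then $\tau/16\le\Delta_{r+1}$ in every round, so $f_{r+1}(z)=-\eta_r(z)$. The load changes by $f_1(z)-f_{J+1}(z)$, and $0\le p(z)-Q_{w'}(z)\le2\delta$.

Give weight zero to all long lines through bad points. Next consider the points $x\in T$ which lie on none of these lines and are the only point of $T$ on $L_x$. For each of them add the line $L_x$ with weight $p(x)-Q_{w'}(x)$. This makes $x$ tight and affects no other point of $T$. A point outside $T$ gains at most $2D\delta\le h$. So the load is at most $p$ throughout $\Omega$.

The expected number of tight points is at least
$$(1-2\ell^{-3})\pi(A)-D2^dJe^{-10d}|\Omega|\gtrsim ND/m .$$
Choose an outcome with $s\gtrsim ND/m$ tight points. Since $m\le4D$, we have $s\ge2^{1-2d}|\Omega|$. By Lemma 6 the number of products is at most
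$$\frac{ND}{b\lambda}+\frac{N|G_0|}b\le\frac{10\,ND}{Mm}\le\frac s{10}.$$
Outside $\Omega$ their sum is at most $3h/2+2\delta\le\rho$. □

### 3.4 Completing the mixture with edges

*Proof of Theorem 4.* For each $y\in\{0,1\}^{2d}$ apply Proposition 5 to the face $\{0,1\}^{n_0}\times\{(y,y,y,0,\dots,0)\}$. The exact points in this face have the parity of $y$. For each parity there are $2^{2d-1}$ faces, each with between $2^{1-2d}|\Omega|$ and $|\Omega|$ exact points. So for each parity we can select faces with between $|\Omega|$ and $2|\Omega|$ exact points in total.

Subtract the products of the selected faces, of which there are at most $0.4|\Omega|$. The remainder is nonnegative and vanishes on a set $S$ of $|\Omega|$ even and $|\Omega|$ odd points. These points have pairwise distances at least three, so every vertex has at most one neighbor in $S$.

We claim that the cube without $S$ has a perfect matching. Otherwise Hall's theorem gives $A_1\subseteq Z\setminus S$ whose set $B_1$ of neighbors outside $S$ is smaller than $A_1$. Let $A_2$ consist of the odd points outside $S\cup B_1$, and $B_2$ of the even points outside $S\cup A_1$. Then $|B_2|<|A_2|$, and all neighbors of $A_2$ outside $S$ lie in $B_2$. One of the two disjoint sets $A_k\cup B_k$ has size $t\le2^{n-1}$, and it spans at least $(n-1)|A_k|>(n-1)t/2$ edges. But $t$ vertices of a cube span at most $\frac t2\log_2t$ edges [11]. This proves the claim.

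One product per edge of the matching represents the remainder. Thus $p$ has rank at most $2^{n-1}-0.6|\Omega|$. □

Theorems 1 and 4 together give the following.

**Corollary 8.** *For large $n$ we have $n^{3/4}/\ell^C\le\kappa_n\le2n^{3/4}\ell^3$.*

## 4 Test distributions of bounded contrast

The construction above saves only a small fraction of the components. At bounded contrast a fixed fraction can be saved, and parity is asymptotically the hardest test.

**Theorem 9.** (Number of components at bounded contrast) *Fix $R>1$. As $n\to\infty$, the largest rank of a distribution on $\mathcal X$ of contrast at most $R$ is $(1-1/R+o(1))2^{n-1}$.*

We first treat nearly constant functions. The use of perfect codes to obtain a Jacobian of full rank is taken from [12].

**Lemma 10.** *For every $\eta>0$ there are $k$ and $\delta\in(0,1)$ such that every function $\{0,1\}^k\to[1-\delta,1+\delta]$ has rank at most $\eta2^k$.*

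*Proof.* Let $k=2^s-1$ with $(s+1)2^{-s}\le\eta$, and let $\mathcal C\subseteq\{0,1\}^k$ be the Hamming code. Consider sums of products (1), one with each mode $c\in\mathcal C$. Since the code is perfect, the Jacobian of this parametrization at $h\equiv1$, $t\equiv0$ is a permutation matrix. It stays invertible when all $t_i$ equal a small positive number.

By the symmetry of the code, the sum then takes one value $\alpha$ on $\mathcal C$ and one value $\beta<\alpha$ elsewhere. By the inverse function theorem, every function near the constant $\alpha$ is a sum of $|\mathcal C|$ products and of $(\alpha-\beta)(1-1_{\mathcal C})$.

Each face spanned by the $s$ check coordinates contains exactly one codeword, and the rest of that face is a disjoint union of $s$ faces. The rank is therefore at most $(s+1)2^{k-s}$. □

*Proof of Theorem 9.* For the lower bound let $p=1$ on $Z$ and $p=1/R$ elsewhere. For a product $q\le p$, the masses on $Z$ and on its complement differ by $h\prod_i(1-t_i)\le1$. For $p$ they differ by $(1-1/R)2^{n-1}$.

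For the upper bound let $1/R\le p\le1$ and $0<\eta<1/R$, and take $k,\delta$ from Lemma 10. Put $\sigma=1/R-\eta$ and $g=p-\eta$, so that $\sigma\le g\le1$.

Select each edge in direction $n$ independently with probability $1-\sigma$. On each selected edge subtract $(g-\sigma)/(1-\sigma)$ from $g$, at the cost of one product. The remainder $X$ has values in $[0,1]$ and mean $\sigma$ at every point. Its values are independent within each of the halves $x_n=0$ and $x_n=1$.

Next we approximate $X$ by flat components. Let $h\in(0,1)$ be a small constant. Choose integers $e$ and $t$ with $1/(\eta h)\le2^e<2/(\eta h)$ and $t\ge\sigma^{-2^e}/h$. Fix $t$ disjoint sets of $e$ coordinates among the first $n-1$. Given $X$, select each face $F$ spanned by one of these sets independently with probability
$$\frac\sigma{th}\prod_{y\in F}\frac{X(y)}\sigma\le1,$$
and give it the component $h1_F$. The expected number of selected faces is $\sigma2^{n-e}/h\le\eta2^n$.

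The $t$ faces through a point $x$ meet only in $x$. Conditionally on $X(x)$ alone, the number $N_x$ of selected ones is therefore binomial with mean $X(x)/h$. Call $x$ *bad* if $|hN_x-X(x)|>\eta\delta$. By (2) this has probability at most $\gamma=2\exp(-\eta^2\delta^2/(4h))$.

Discard the selected faces through bad points. Call a point *exceptional* if it is bad or lies on a discarded face. Since $\mathbb EN_x^2\le4/h^2$, the Cauchy–Schwarz inequality bounds the expected fraction of exceptional points by $\gamma+2^{e+1}\sqrt\gamma/h$. This is at most $\eta2^{-k}$ for small $h$.

Subtract the remaining face components from $\eta+X$. The result is nonnegative, and it lies in $[\eta(1-\delta),\eta(1+\delta)]$ at all points which are not exceptional. Partition $\mathcal X$ into $k$-dimensional faces. Use Lemma 10 on those without exceptional points, and $2^k$ point masses on each of the others. The expected total number of products is at most
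$$(1-\sigma)2^{n-1}+3\eta2^n=(1-1/R+7\eta)2^{n-1}.$$
As $\eta$ is arbitrary, the theorem follows. □

A network whose visible units are independent given at most $n-2$ hidden units produces mixtures of $2^{n-2}$ products. By Theorem 9, for large $n$, counting components refutes its universality with a test distribution of any fixed contrast above $2$, and cannot do so at any fixed contrast below $2$.

## 5 Conclusion

The bound of $2^{n-1}$ mixture components remains necessary far inside the probability simplex. For large $n$ it persists down to contrast $n^{3/4}$ and no further, up to logarithmic factors. The distributions which show this have no strong modes, and mixtures of parity with the uniform distribution do not have maximal rank at that contrast. At fixed contrast $R$, asymptotically a fraction $1/R$ of the components can always be saved, and in the worst case no more.

The power of the logarithm in $\kappa_n$ remains open. Our estimates are asymptotic and say nothing about small $n$. A further step would be to find the corresponding exponent for mixture components with higher order interactions.
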